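\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{mathptmx}
\usepackage{times}
\usepackage{amsmath,amsthm}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE \bf
Formation Control with Triangulated Laman Graphs:\\ A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A gradient control law that steers agents toward prescribed mutual distances usually has equilibria at which these distances are not met. Chen, Belabbas and Ba\c sar proved that all such equilibria are unstable, and that almost every trajectory converges to a target shape, for planar formations on triangulated Laman graphs. They assume that the target distances satisfy the strict triangle inequalities, that each interaction force has a positive derivative and a potential that blows up at collisions, and that the total potential is an equivariant Morse function. We give a short, self-contained proof that does not need the Morse assumption. The potential is convex in the edge lengths, and Heron's formula lifts a segment of edge lengths to a smooth curve of configurations. Differentiating twice along this curve gives one identity, which shows both that the undesired equilibria are unstable and that they are finite in number modulo rotations and translations.
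\end{abstract}

\section{Introduction}

In distance-based formation control, agents sit at the vertices of a graph and each edge carries a target distance. A configuration that realizes all of these distances is a target configuration. Since each agent responds only to its neighbors, the forces can also balance at other configurations, and one would like to know when these undesired equilibria are all unstable.

Chen, Belabbas and Ba\c sar~\cite{CBB} proved that they are for triangulated Laman graphs, also known as 2-trees, with a class of monotone control laws. Their proof has three stages. The framework is partitioned into collinear sub-frameworks. An index formula expresses the signature of the Hessian in terms of these pieces. Each piece is then treated by an induction that removes one agent, replaces it by a virtual interaction, and tracks the signature with a second formula. The partition and the index formula are developed in full in~\cite{CBBj}, and we know of no other proof. The argument assumes that the potential is an equivariant Morse function, a property shown to be generic in~\cite{Chen}.

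The contribution of this paper is to replace all three stages by a single identity, Eq.~\eqref{KEY}, whose proof takes a few lines. We use no result of~\cite{CBB,CBBj,Chen}. The Morse assumption, which can fail, also becomes unnecessary.

The model is the following. Let $G=(V,E)$ be a connected undirected graph on $V=\{1,\ldots,N\}$, with $N\ge 2$, and let $V_i$ be the set of neighbors of $i$. Agent $i$ has position $x_i$ in the plane, which we identify with $\mathbb{C}$. Each edge $(i,j)$ has a length $d_{ij}:=|x_i-x_j|$ and a {\bf target distance} $\bar d_{ij}>0$. The agents move according to
\begin{equation}\label{MODEL}
\dot x_i=\sum_{j\in V_i} f_{ij}(d_{ij})\,(x_j-x_i),\qquad i=1,\ldots,N,
\end{equation}
where $f_{ij}=f_{ji}$ and $f_{ij}(\bar d_{ij})=0$. This includes the laws $f_{ij}=u(\cdot,\bar d_{ij})$ of~\cite{CBB}.

Several ingredients of the proof have appeared in other settings. Sitharam and Gao~\cite{SG} use the fact that the realizable edge lengths of a 2-tree are cut out by triangle inequalities, and so form a convex set. It is a familiar principle in low-rank semidefinite programming~\cite{BM,JBAS} that a descent direction of a convex problem can reappear as negative curvature at a singular point of a parametrization; Levin, Kileel and Boumal~\cite{LKB} study this principle in general. Convexity in suitable coordinates was recently applied to formations on trees in~\cite{BZRG}, where the change of coordinates is never singular. In our setting, the undesired equilibria all lie at singular points. Finally, local stability of infinitesimally rigid targets under a gradient law is classical~\cite{KBF}.

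The rest of the paper is arranged as follows. Section II collects general facts about the gradient system. Section III states the main theorem, derives the identity, and proves the theorem. Section IV concludes. The Appendix contains a standard linearization argument and an example in which the Morse assumption fails.

\section{Preliminary Results}

\subsection{The control laws and the potential function}

The {\it configuration space} is
\begin{equation*}
P_G:=\{(x_1,\ldots,x_N)\in\mathbb{C}^N \mid x_i\ne x_j \text{ for all } (i,j)\in E\}.
\end{equation*}
Let $\R_+:=(0,\infty)$. As in~\cite{CBB}, let $\mathcal{U}$ be the set of functions $f\in C^1(\R_+,\R)$ such that
\begin{itemize}
\item[C1.] $\frac{d}{dy}(yf(y))>0$ for all $y>0$, and $f$ has a unique zero;
\item[C2.] $\int_\epsilon^1 yf(y)\,dy\to-\infty$ as $\epsilon\to0$.
\end{itemize}
We assume throughout that each $f_{ij}$ is in $\mathcal{U}$, and we write $g_{ij}(y):=yf_{ij}(y)$ for the force along an edge.

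Let $\ell:P_G\to\R_+^E$ send a configuration to its vector of edge lengths. System~\eqref{MODEL} is $\dot p=-\nabla\Phi(p)$ for the $C^2$ potential
\begin{equation}\label{PHI}
\Phi:=\Psi\circ\ell,\qquad
\Psi(d):=\sum_{(i,j)\in E}\int_1^{d_{ij}}g_{ij}(y)\,dy .
\end{equation}
The entries of $\nabla\Psi(d)$ are the forces $g_{ij}(d_{ij})$, so $\nabla\Psi(\bar d)=0$. By C1, the Hessian $\nabla^2\Psi$ is diagonal and positive definite, and
\begin{equation}\label{MONO}
\langle\nabla\Psi(d)-\nabla\Psi(d'),\,d-d'\rangle>0
\quad\text{if } d\ne d'.
\end{equation}

\subsection{Invariance and the system convergence}

The group $SE(2)$ of rotations and translations acts on $P_G$ by isometries and preserves $\Phi$. We write $\mathcal{O}_p$ for the orbit of $p$, and call it a {\it critical orbit} if $\nabla\Phi(p)=0$. Stability of an orbit, and convergence to it, refer to the distance from the orbit. The potential is an {\it equivariant Morse function} if it has finitely many critical orbits and its Hessian has exactly three zero eigenvalues on each. We do not assume this.

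Label the vertices so that $(1,2)\in E$, and define the {\bf shape space}
\begin{equation*}
S:=\{p\in P_G\mid x_1=0,\ x_2\in\R_+\},
\end{equation*}
an open subset of $\R^{2N-3}$. The map $(\gamma,q)\mapsto\gamma\cdot q$ is a diffeomorphism from $SE(2)\times S$ onto $P_G$. Put $\pi(\gamma\cdot q):=q$, and let $\phi$ be the restriction of $\Phi$ to $S$. Then $\Phi=\phi\circ\pi$, and critical orbits correspond bijectively to critical points $q$ of $\phi$.

At such a point, let $K_q:=\nabla^2\phi(q)$. The Hessian of $\Phi$ at $q$ is $D\pi(q)^\top K_q\,D\pi(q)$, so its eigenvalues have the same signs as those of $K_q$, with three additional zeros.

\begin{lem}\label{CONV}
Every solution $p(t)$ of~\eqref{MODEL} in $P_G$ exists for all $t\ge0$, and its shape $q(t):=\pi(p(t))$ satisfies
\begin{equation}\label{RED}
\dot q=-M(q)\nabla\phi(q),
\end{equation}
where $M(q)$ is symmetric, positive definite and smooth in $q$. If $\phi$ has finitely many critical points, then $q(t)$ converges to one of them.
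\end{lem}

\begin{proof}
The chain rule gives~\eqref{RED} with $M=D\pi(p)D\pi(p)^\top$. This matrix is positive definite because $D\pi$ is onto. It depends only on $\pi(p)$ because $SE(2)$ acts by isometries that preserve $\pi$.

Each integral in~\eqref{PHI} is bounded below. It tends to $+\infty$ as $d_{ij}\to0$ by C2, and as $d_{ij}\to\infty$ by C1. Since $\Phi$ does not increase along a solution, the edge lengths stay in a compact subinterval of $\R_+$. Hence adjacent agents stay apart, $\dot p$ is bounded, and the solution exists for all $t\ge0$. As $G$ is connected, $q(t)$ stays in a compact subset of $S$. By LaSalle's principle, its limit set is a nonempty connected set of critical points of $\phi$. If this set is finite, it is a single point.
\end{proof}

The next lemma is the usual linearization test, applied to~\eqref{RED}. Its proof is recalled in the Appendix.

\begin{lem}\label{LIN}
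Let $q$ be a critical point of $\phi$. If $K_q$ is positive definite, then $\mathcal{O}_q$ is exponentially stable. If $K_q$ has a negative eigenvalue, then $\mathcal{O}_q$ is unstable, and the initial conditions in $P_G$ for which $\pi(p(t))\to q$ form a set of measure zero.
\end{lem}

\section{Triangulated Laman Graphs, Edge Lengths and The Second Variation Formula}

\subsection{Triangulated Laman Graphs}

A {\bf triangulated Laman graph} is built from the edge $(1,2)$ by adding the vertices $k=3,\ldots,N$ in turn, and joining each to the two ends of an existing edge $(i,j)$. We call $i$ and $j$ the {\it parents} of $k$. The graph has $2N-3$ edges. Its 3-cycles are exactly the $N-2$ triangles $\{i,j,k\}$ so created, since the last vertex of a 3-cycle must have the other two as its parents.

Each triangle has three {\bf slacks}, namely the linear functions
\begin{equation*}
d_{ik}+d_{jk}-d_{ij},\quad d_{ij}+d_{jk}-d_{ik},\quad d_{ij}+d_{ik}-d_{jk}
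\end{equation*}
of $d\in\R^E_+$. We denote them by $\lambda_{k1}(d),\lambda_{k2}(d),\lambda_{k3}(d)$, and let the index $\alpha$ run over all $3(N-2)$ slacks. The vector $d$ satisfies the {\it strict triangle inequalities} if every $\lambda_\alpha(d)$ is positive. A configuration $p$ is {\it strongly rigid} if no 3-cycle of $G$ is collinear in $p$, or equivalently, if $\ell(p)$ satisfies the strict triangle inequalities.

We can now state the main result. Parts 1 and 2 are the main theorem of~\cite{CBB}, without the assumption that $\Phi$ is an equivariant Morse function.

\begin{theorem}\label{MAIN}
Let $G$ be a triangulated Laman graph, and let $\bar d$ satisfy the strict triangle inequalities. Suppose that $f_{ij}\in\mathcal{U}$ and $f_{ij}(\bar d_{ij})=0$ for every edge. Then,
\begin{itemize}
\item[1.] A critical orbit is exponentially stable if it is strongly rigid, and is unstable otherwise. There are exactly $2^{N-2}$ stable critical orbits, and they are the orbits on which $d_{ij}=\bar d_{ij}$ for all $(i,j)\in E$.
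\item[2.] For almost every $p(0)\in P_G$, the solution of~\eqref{MODEL} converges to one of these $2^{N-2}$ orbits.
\item[3.] There are at most $5^{N-2}$ critical orbits, and every solution converges to one of them.
\end{itemize}
\end{theorem}

\subsection{Shapes with Prescribed Edge Lengths}

Define
\begin{equation*}
\mathcal{C}:=\{d\in\R_+^E\mid\lambda_\alpha(d)\ge0\text{ for all }\alpha\},
\end{equation*}
a convex set that contains $\ell(P_G)$. Given $d\in\mathcal{C}$, choose real numbers $r_\alpha$, of either sign, with $r_\alpha^2=\lambda_\alpha(d)$. Set $x_1:=0$ and $x_2:=d_{12}$. For $k=3,\ldots,N$, with parents $i<j$, write $a=d_{ij}$, $b=d_{ik}$, $c=d_{jk}$, and set
\begin{equation}\label{HERON}
\begin{aligned}
x_k&:=x_i+w_k\,(x_j-x_i),\\
w_k&:=\frac{a^2+b^2-c^2+\mathbf{i}\,r_{k1}r_{k2}r_{k3}\sqrt{a+b+c}}{2a^2},
\end{aligned}
\end{equation}
where $\mathbf{i}$ is the imaginary unit. Call the resulting configuration $Q(d,r)$. These formulas define a smooth map $Q$ on all of $\R_+^E\times\R^{3(N-2)}$.

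\begin{lem}\label{SHAPES}
Let $d\in\mathcal{C}$. The shapes $q\in S$ with $\ell(q)=d$ are exactly the configurations $Q(d,r)$ with $r_\alpha^2=\lambda_\alpha(d)$ for all $\alpha$. If all slacks of $d$ are positive, there are $2^{N-2}$ of them.
\end{lem}

\begin{proof}
Place the agents in order. Given $|x_i-x_j|=a$, the point $x_i+w(x_j-x_i)$ is at distance $b$ from $x_i$ and $c$ from $x_j$ if and only if $|w|=b/a$ and $|w-1|=c/a$. Equivalently, $2a^2\operatorname{Re}w=a^2+b^2-c^2$ and
\begin{align*}
(2a^2\operatorname{Im}w)^2&=4a^2b^2-(a^2+b^2-c^2)^2\\
&=(a+b+c)\,\lambda_{k1}\lambda_{k2}\lambda_{k3},
\end{align*}
where the last step is Heron's factorization. This is~\eqref{HERON}. There are two choices of $x_k$ if the three slacks are positive, and one otherwise.
\end{proof}

\subsection{The Second Variation Formula}

For $d\in\mathcal{C}$, let $Z(d):=\{\alpha\mid\lambda_\alpha(d)=0\}$. The idea is to move the edge lengths along a segment in $\mathcal{C}$, using $s^2$ as the parameter, so that the square roots $r_\alpha$ can be chosen to be smooth in $s$.

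\begin{pro}\label{SVF}
Let $G$ be a triangulated Laman graph, let $q$ be a critical point of $\phi$, and let $d:=\ell(q)$. For every $d'\in\mathcal{C}$ there is a vector $v\in\R^{2N-3}$ such that
\begin{equation}\label{KEY}
\langle v,K_qv\rangle=2\,\langle\nabla\Psi(d),\,d'-d\rangle .
\end{equation}
If $Z(d)\subseteq Z(d')$, then one can take $v=0$.
\end{pro}

\begin{proof}
Write $q=Q(d,r)$ as in Lemma~\ref{SHAPES}. For $|s|<1$, let $d(s):=(1-s^2)d+s^2d'\in\mathcal{C}$ and
\begin{equation*}
r_\alpha(s):=
\begin{cases}
\sgn(r_\alpha)\sqrt{\lambda_\alpha(d(s))} & \text{if }\alpha\notin Z(d),\\[2pt]
s\sqrt{\lambda_\alpha(d')} & \text{if }\alpha\in Z(d).
\end{cases}
\end{equation*}
In the first case, $\lambda_\alpha(d(s))\ge(1-s^2)\lambda_\alpha(d)>0$. So in both cases $r_\alpha(s)$ is smooth, $r_\alpha(0)=r_\alpha$, and $r_\alpha(s)^2=\lambda_\alpha(d(s))$. By Lemma~\ref{SHAPES}, $\eta(s):=Q(d(s),r(s))$ is a smooth curve in $S$ with $\eta(0)=q$ and
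\begin{equation*}
\phi(\eta(s))=\Psi\big(d+s^2(d'-d)\big).
\end{equation*}
Differentiate twice at $s=0$. Since $\nabla\phi(q)=0$, we obtain~\eqref{KEY} with $v:=\eta'(0)$. If $Z(d)\subseteq Z(d')$, then $\eta$ is an even function of $s$, so $v=0$.
\end{proof}

We draw two consequences, by making two choices of $d'$.

\begin{cor}\label{COR}
Under the assumptions of Theorem~\ref{MAIN}, let $q$ be a critical point of $\phi$, and let $d:=\ell(q)$.
\begin{itemize}
\item[(a)] If $d\ne\bar d$, then $K_q$ has a negative eigenvalue.
\item[(b)] If $q'$ is a critical point whose length vector $d'$ satisfies $Z(d')=Z(d)$, then $d'=d$.
\end{itemize}
\end{cor}

\begin{proof}
For (a), take $d'=\bar d$. Since $\nabla\Psi(\bar d)=0$, the right-hand side of~\eqref{KEY} is negative by~\eqref{MONO}. For (b), apply Proposition~\ref{SVF} at $q$ and at $q'$ to get
\begin{equation*}
\langle\nabla\Psi(d),\,d'-d\rangle=0=\langle\nabla\Psi(d'),\,d-d'\rangle .
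\end{equation*}
By~\eqref{MONO}, this forces $d'=d$.
\end{proof}

\subsection{Proof of The Main Theorem}

By Lemma~\ref{SHAPES}, there are exactly $2^{N-2}$ target shapes $q=Q(\bar d,r)$. They are strongly rigid, and they are critical because $\nabla\Psi(\bar d)=0$. For the same reason,
\begin{equation*}
K_q=J^\top\,\nabla^2\Psi(\bar d)\,J,
\end{equation*}
where $J$ is the Jacobian of $\ell|_S$ at $q$, a square matrix of size $2N-3$. Near $\bar d$, the map
\begin{equation*}
d\mapsto Q\Big(d,\big(\sgn(r_\alpha)\sqrt{\lambda_\alpha(d)}\,\big)_\alpha\Big)
\end{equation*}
is a smooth right inverse of $\ell|_S$ that sends $\bar d$ to $q$. Hence $J$ is invertible and $K_q$ is positive definite. By Lemma~\ref{LIN}, the target orbits are exponentially stable.

Now let $q$ be a critical point with $d:=\ell(q)\ne\bar d$. Its orbit is unstable, by Corollary~\ref{COR}(a) and Lemma~\ref{LIN}. It is not strongly rigid: otherwise $Z(d)=\emptyset=Z(\bar d)$, and Corollary~\ref{COR}(b), with $q'$ a target shape, would give $d=\bar d$. This proves part 1.

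Two slacks of a triangle add up to twice a side, so at most one of them vanishes. Each triangle is therefore in one of five states: it is nondegenerate with one of two orientations, or exactly one of its three slacks is zero. At a critical point $q$, these states determine $Z(\ell(q))$, hence $\ell(q)$ by Corollary~\ref{COR}(b), and hence $q$ by~\eqref{HERON}. So $\phi$ has at most $5^{N-2}$ critical points. By Lemma~\ref{CONV}, the shape of every solution converges to a critical point $q$, and then
\begin{equation*}
\dist(p(t),\mathcal{O}_q)\le\|\pi(p(t))-q\|\to0 .
\end{equation*}
This proves part 3.

Finally, by Corollary~\ref{COR}(a) and Lemma~\ref{LIN}, the initial conditions for which this limit is not a target shape form a finite union of sets of measure zero. This proves part 2. \hfill$\square$

\section{Conclusions}

For a triangulated Laman graph and control laws in $\mathcal{U}$, the potential is a strictly convex function on the convex set of realizable edge lengths. From any configuration, the agents can move smoothly so that their edge lengths head straight for the target. If the target satisfies the strict triangle inequalities, then at an undesired equilibrium this motion opens all collinear triangles at once and lowers the potential at second order. This yields the theorem of~\cite{CBB} with no decomposition of the framework and no genericity assumption. The argument produces one unstable direction, which is all the theorem requires. It does not compute the full signature of the Hessian at an undesired equilibrium; the index formula of~\cite{CBB,CBBj} addresses that finer question.

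\section*{Appendix}

\subsection{Proof of Lemma~\ref{LIN}}

The vector field in~\eqref{RED} is $C^1$, and its Jacobian at $q$ is $-MK_q$, where $M=M(q)$. This matrix is similar to $-M^{1/2}K_qM^{1/2}$, so its eigenvalues are real and have the same signs as those of $-K_q$. By Lyapunov's indirect method, $q$ is an exponentially stable equilibrium of~\eqref{RED} if $K_q$ is positive definite, and an unstable one if $K_q$ has a negative eigenvalue. Since $SE(2)$ acts by isometries, and $\pi$ is invariant and Lipschitz near $q$, there is a constant $L$ such that
\begin{equation*}
\dist(p,\mathcal{O}_q)\le\|\pi(p)-q\|\le L\,\dist(p,\mathcal{O}_q)
\end{equation*}
whenever $\dist(p,\mathcal{O}_q)$ is small enough. Both conclusions therefore pass to $\mathcal{O}_q$.

For the statement on measure we follow a standard argument; see, e.g.,~\cite{LSJR}. We use the center-stable manifold theorem~\cite[Theorem III.7]{Shub} in the following form. {\it Let $q$ be a fixed point of a $C^1$ local diffeomorphism $T$ in $\R^n$, and suppose that $DT(q)$ has an eigenvalue of modulus greater than one. Then there are a neighborhood $B$ of $q$ and a $C^1$ embedded disc $W$ of dimension less than $n$ such that every point whose forward orbit lies in $B$ belongs to $W$.}

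Let $T:S\to S$ be the time-one map of~\eqref{RED}. It is a $C^1$ diffeomorphism onto its image. If $K_q$ has a negative eigenvalue, then $DT(q)=\exp(-MK_q)$ has an eigenvalue greater than one. Every solution that converges to $q$ then starts in
\begin{equation*}
A:=\bigcup_{m\ge0}T^{-m}(W),
\end{equation*}
a countable union of sets of measure zero. Under the diffeomorphism between $P_G$ and $SE(2)\times S$, the set $\pi^{-1}(A)$ corresponds to $SE(2)\times A$, so it has measure zero as well. \hfill$\square$

\subsection{A potential that is not an equivariant Morse function}

This example is not needed for the proof. It shows that Theorem~\ref{MAIN} covers systems excluded in~\cite{CBB}, even for the sample law $f_{ij}(y)=1-\bar d_{ij}^{\,2}/y^2$ given there. Let $N=4$, let vertices $3$ and $4$ both have parents $1$ and $2$, and set
\begin{equation*}
\bar d_{12}=\bar d_{13}=\bar d_{23}=\sqrt2,\qquad \bar d_{14}=\bar d_{24}=1 .
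\end{equation*}
The strict triangle inequalities hold. The configuration $q=(0,2,1,1)$ lies in $S$, since agents $3$ and $4$ are not adjacent. At $q$ we have $f_{12}=\frac12$, $f_{13}=f_{23}=-1$ and $f_{14}=f_{24}=0$, so $q$ is an equilibrium. With $J$ the Jacobian of $\ell|_S$ at $q$,
\begin{equation*}
K_q=J^\top\nabla^2\Psi(\ell(q))\,J+\sum_{(i,j)\in E}g_{ij}(d_{ij})\,\nabla^2(\ell_{ij}|_S)(q).
\end{equation*}
Let $v$ move agent $4$ perpendicularly to the real axis and fix the others. Then $Jv=0$, and the edges with nonzero force do not involve agent $4$. Hence $K_qv=0$, and the critical orbit $\mathcal{O}_q$ is degenerate.

\end{document}
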